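\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Rate}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Restart to Accelerate: Tight Bounds for Operator Averaging with Limited Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often an averaged fixed-point iteration must be corrected before it accelerates. Suppose that $\T$ contracts a Bregman divergence, and that the update $s_{t+1}=(1-\alpha_t)s_t+\alpha_t\T(s_t)$ runs for $N$ steps with $r$ restarts from freely chosen points. For each fixed $r$, the best residual guarantee that is uniform in the contraction factor has order $N^{-2+2^{-r}}$. The lower bound holds for every twice continuously differentiable, strongly convex potential. It allows adaptive step sizes, randomization, and a number of parallel trajectories that is exponential in the dimension. A randomized scheme of restarted averages matches it. In Euclidean space, with averaging of order $w$, the optimal rate is $N^{-2}(N/w)^{2^{-r}}$ up to absolute constants. Hence $\log_2\log_2(N/w)\pm O(1)$ restarts are necessary and sufficient for the rate $O(1/N^2)$.
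\end{abstract}

\section{Introduction}

Many iterative systems run one operator repeatedly, damp it by local averaging, and are only occasionally redirected using their whole history. \citet{feinashley2025} models such systems by the update
\begin{equation}\label{eq:update}
s_{t+1}=(1-\alpha_t)s_t+\alpha_t\T(s_t,y_t)+\eta_t,
\end{equation}
where $\T$ contracts a Bregman divergence. That paper argues that averaging produces an $O(1/t^2)$ rate and that feedback is necessary for efficiency. Neither of its theorems holds as stated (Section~\ref{sec:metrics}), but together they raise a quantitative question: how much feedback must be added to operator averaging to accelerate it?

The two extremes are known in Euclidean space. Without corrections, the squared residual of \eqref{eq:update} decays at best like $1/N$ in the worst case. Halpern's iteration returns toward its starting point at every step and attains the optimal rate $1/N^2$ \citep{lieder2021,park2022}. We determine the rates in between.

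\begin{itemize}[leftmargin=2em]
\item \textbf{A lower bound for every number of restarts.} With $r$ restarts, no choice of step sizes in $[0,1]$ and restart points improves on $N^{-2+2^{-r}}$ (Theorem~\ref{thm:lower}). The hard operator exposes one new group of coordinates per restart.
\item \textbf{A matching method.} Restarting at averages over rapidly shrinking windows attains the same exponent for every smooth, strongly convex potential, without knowing the potential (Theorem~\ref{thm:upper}).
\item \textbf{A feedback hierarchy.} For each fixed $r$, one trajectory with $r+1$ restarts beats exponentially many trajectories with $r$ rounds of restarts by a power of $N$. Full Euclidean acceleration takes $\log_2\log_2N\pm O(1)$ restarts.
\end{itemize}

\section{Preliminaries}

\subsection{Bregman Geometry}

Let $\phi:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth for the Euclidean norm, and put $Q=L/\mu$. Its divergence $D_\phi(s,s')=\phi(s)-\phi(s')-\langle\nabla\phi(s'),s-s'\rangle$ satisfies
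\begin{equation}\label{eq:sandwich}
\tfrac{\mu}{2}\|s-s'\|^2\le D_\phi(s,s')\le\tfrac L2\|s-s'\|^2 .
\end{equation}
For a convex combination $\bar x=\sum_i\pi_ix_i$ and any point $y$, expanding the definition gives the standard identity \citep{banerjee2005}
\begin{equation}\label{eq:variance}
\sum_i\pi_iD_\phi(x_i,y)=\sum_i\pi_iD_\phi(x_i,\bar x)+D_\phi(\bar x,y).
\end{equation}

\subsection{Operators and the Measure of Convergence}\label{sec:metrics}

Let $\cS\subseteq\R^d$ be closed and convex. We consider maps $\T:\cS\to\cS$ that have a fixed point $s^*$ and satisfy, for some $\gamma\le1$,
\begin{equation}\label{eq:contract}
D_\phi(\T(s),\T(s'))\le\gamma\,D_\phi(s,s')\qquad(s,s'\in\cS).
\end{equation}
The auxiliary input of \eqref{eq:update} is held fixed and omitted. By \eqref{eq:sandwich}, every power $\T^j$ is $\sqrt Q$-Lipschitz. A method is given a reference point $\bar s\in\cS$. The initial error and the residual are
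\[
D_0=D_\phi(\bar s,s^*),\qquad \Res(s)=D_\phi(\T(s),s).
\]

Theorem~4.1 of \citet{feinashley2025} asserts that $D_\phi(s_t,s^*)=O(1/t^2)$ when $\alpha_t=2/(t+2)$ and $\eta_t=0$. This fails for $\phi(s)=s^2/2$ and $\T(s)=3s/4$. There $s_{t+1}=\frac{t+3/2}{t+2}s_t$, so $s_{t+1}^2\ge\frac{t+1}{t+2}s_t^2$ and $s_t^2\ge s_0^2/(t+1)$. In fact, no deterministic method improves the worst-case factor $\gamma^N$ for the squared distance to $s^*$ \citep[see][Theorem~2.1]{jang2026}. For a rate that is uniform in $\gamma$ we therefore use the residual.

Theorem~7.1 of the same paper asserts that feedforward computation needs exponential depth. However, unrolling $N$ iterations gives a feedforward computation with $N$ layers of $\T$. We will measure feedback by the number of restarts instead.

\section{A Framework for Averaging with Limited Feedback}\label{sec:model}

A method produces states $s_0,\dots,s_N\in\cS$ and observes $\T(s_t)$ at time $t$. It chooses $s_0$ freely. Each later state results from one of three kinds of step.

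\begin{itemize}[leftmargin=2em]
\item \textbf{Picard step:} $s_{t+1}=\T(s_t)$.
\item \textbf{Averaging step of order $j\ge1$:} this is allowed when the preceding $j-1$ steps were Picard steps. The new state is any convex combination of $s_{t+1-j},\dots,s_t,\T(s_t)$. These points are $s,\T(s),\dots,\T^j(s)$ for $s=s_{t+1-j}$.
\item \textbf{Restart:} $s_{t+1}$ is any point of $\cS$.
\end{itemize}

An \emph{$(N,w,r)$-method} takes $N$ steps, uses any number of averaging steps of order at most $w$, and restarts at most $r$ times. Its choices, including the restart times, may be random and may depend measurably on everything observed. It may know $\phi$, $\cS$ and $\gamma$. Forming an output by any other post-processing counts as a restart.

The case $w=0$ allows only Picard steps between restarts. The case $w=1$ is the update \eqref{eq:update} with arbitrary $\alpha_t\in[0,1]$, where the method itself chooses the terms $\eta_t$ and at most $r$ of them are nonzero.

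A method of \emph{width} $W$ runs $W$ such sequences simultaneously and shares all observations among them. Here $r$ bounds the number of times at which at least one sequence restarts.

Throughout, $N\ge2$, $0\le w\le N/2$ and $r\ge0$ are integers. Define
\[
\sigma=\max\{1,\sqrt{wN}\},\qquad q=(\sigma/N)^{2^{-r}},
\]
\[
\Rate(N,w,r)=\frac1{(qN)^2}=
\begin{cases}
N^{-2+2^{1-r}},&w=0,\\
N^{-2}(N/w)^{2^{-r}},&w\ge1.
\end{cases}
\]

\section{A Lower Bound for Restarted Averaging}\label{sec:lower}

We start from an affine map that consists of a rotation and several shift registers. We then control the input of each register by a sensor that reads the earlier ones. A register that starts empty develops a sharp front, which local averaging blurs over only $O(\sigma)$ cells. An approximate fixed point needs a much smoother profile. A restart can smooth the profile, but doing so switches on the next register.

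\subsection{The Hard Operator}

\paragraph{Parameters.}
For $0\le k\le r$ let
\[
m_k=2^{2k+22}Nq^{2^k},\qquad \eps=\frac1{16m_0}=\frac{2^{-26}}{qN},\qquad \rho_k=m_k\eps .
\]
Then $m_k\ge2^{22}\sigma\ge2^{22}w$, and $m_k=2^{-2k-18}m_{k-1}^2/N$ for $k\ge1$. Put $K=r$ if $m_0\le N$, and $K=0$ otherwise. In the first case $m_k\le m_{k-1}/4$ for $1\le k\le K$, so $K\le\log_2N$ in both cases. Set
\[
n=8N,\qquad \lambda=1-\frac1{256N},\qquad \omega=\arcsin(1/m_0),\qquad a_0=\frac1{8\sqrt N},
\]
and note that $\lambda^n\ge31/32$. For $1\le k\le K$ set
\[
\theta_k=\frac{2^{-k-4}}{\sqrt N},\qquad a_k=\frac{\theta_k\rho_{k-1}}4=8\eps\sqrt{m_k}.
\]

\paragraph{The affine map.}
Let $X=\mathbb C\times(\R^n)^{K+1}$, a Euclidean space of real dimension $p=2+(K+1)n$. Write its points as $x=(z,u^0,\dots,u^K)$. We call $u^k$ \emph{register} $k$, and we call its coordinates \emph{cells}. \emph{Block} $0$ is $(z,u^0)$, and block $k\ge1$ is $u^k$. We write $x^{\le k}$ for blocks $0,\dots,k$. Define $G:X\to X$ by
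\[
z\mapsto\tfrac14+\lambda e^{\mathrm i\omega}(z-\tfrac14),\qquad
u^k\mapsto(a_k,\lambda u^k_1,\dots,\lambda u^k_{n-1}).
\]
This map is $\lambda$-Lipschitz and acts on each block separately, so it also acts on truncations $x^{\le k}$.

A probability law on the nonnegative integers is \emph{admissible} if it is the point mass at $1$ or is supported in $\{0,\dots,w\}$. Let $\cP$ be the set of finite convolutions of admissible laws. It contains the point mass at $0$. Since means and variances add under convolution, a variable $B$ with law in $\cP$ satisfies
\begin{equation}\label{eq:var}
\Var B\le w\,\E B .
\end{equation}
For a map $H$ and a law $P$, write $H_P=\sum_jP(j)H^j$. Since $G$ is affine, $G_P\circ G_{P'}=G_{P*P'}$, and these maps commute with $G$.

\paragraph{The sensors.}
Let $Y_k$ be the set of points $y=(z,u^0,\dots,u^k)$ such that $\|G(y)-y\|\le\eps$ and all cells of index greater than $N$ vanish. With the convention $\inf\emptyset=\infty$, define
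\[
\psi_k(x)=\min\Bigl\{1,\ \inf_{P\in\cP,\;y\in Y_k}\|G_P(x^{\le k})-y\|\Bigr\}.
\]
Thus $\psi_k(x)$ measures how close a run of $G$ without restarts can bring $x^{\le k}$ to $Y_k$. For $1\le k\le K$, define the sensor
\[
h_k(x)=\min\Bigl\{a_k,\ \theta_k\bigl(\tfrac34\rho_{k-1}-\psi_{k-1}(x)\bigr)_+\Bigr\}.
\]
It satisfies
\begin{equation}\label{eq:switch}
h_k(x)=a_k\ \text{ if }\psi_{k-1}(x)\le\tfrac12\rho_{k-1},\qquad
h_k(x)=0\ \text{ if }\psi_{k-1}(x)\ge\tfrac34\rho_{k-1}.
\end{equation}
Finally, let $F(x)$ be $G(x)$ with the first cell of register $k$ replaced by $h_k(x)$, for each $1\le k\le K$.

\subsection{Main Theorem: The Limit of $r$ Restarts}

\begin{theorem}[Lower Bound under Limited Feedback]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $W\ge1$ and $d\ge C_0N^8\log(2W)$. Let $\phi:\R^d\to\R$ be strongly convex and twice continuously differentiable, and let $\bar s\in\R^d$. Then there are an ellipsoid $\cS$ centered at $\bar s$, a number $\gamma<1$, and a random operator $\T:\cS\to\cS$ satisfying \eqref{eq:contract} for which the following holds. For every $(N,w,r)$-method of width $W$, with probability at least $0.99$, every state $s$ that the method produces satisfies
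\[
\Res(s)>2^{-55}\,\Rate(N,w,r)\,D_0 .
\]
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Steps 1--5 analyze $F$. Steps 6--9 prove the theorem for $\phi=\frac12\|\cdot\|^2$ and $\bar s=0$. Step~10 treats general potentials.

\paragraph{Step 1: Contractivity.}
Every $G_P$ is nonexpansive, so $\psi_k$ is $1$-Lipschitz and $h_k$ is $\theta_k$-Lipschitz. The sensors occupy coordinates in which $G$ is constant. Since $\sum_k\theta_k^2\le1/(768N)$,
\[
\|F(x)-F(x')\|^2\le\Bigl(\lambda^2+\sum_k\theta_k^2\Bigr)\|x-x'\|^2\le\gamma_0\|x-x'\|^2,
\qquad\gamma_0=1-\frac1{384N}.
\]
The fixed point $x^*$ of $F$ has $z=1/4$, and the cells of its register $k$ lie in $[0,a_k]$. For $k\ge1$ we have $a_k\le\theta_k/64$, because $\rho_{k-1}\le\rho_0=1/16$. Hence $\|x^*\|^2\le\frac1{16}+\frac18+\frac1{16}$, which gives
\begin{equation}\label{eq:size}
\|x^*\|\le\tfrac12,\qquad\|F(0)\|\le2\|x^*\|\le1.
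\end{equation}

\paragraph{Step 2: Properties of the Sensors.}
For $j\le k$, truncation maps $Y_k$ into $Y_j$, so $\psi_j\le\psi_k$. Next, let $P,P'\in\cP$, $y\in Y_k$ and $i\ge0$. Commutation and the bound $\|G^i(y)-y\|\le i\eps$ give
\[
\|G_{P'*P}G^i(x^{\le k})-y\|=\|G^iG_{P'}G_P(x^{\le k})-y\|\le\|G_{P'}G_P(x^{\le k})-y\|+i\eps .
\]
Taking the infimum over $P'$ and $y$ yields
\begin{equation}\label{eq:backward}
\psi_k(G^i(x))\le\psi_k(G_P(x))+i\eps .
\end{equation}
We also claim:
\begin{equation}\label{eq:inY}
\text{if $\|F(x)-x\|\le\eps$ and all cells of $x$ beyond index $N$ vanish, then $x\in Y_K$.}
\end{equation}
Indeed, $F(x)$ and $G(x)$ agree in block $0$. If they agree in blocks $0,\dots,j$, then $x^{\le j}\in Y_j$, so $\psi_j(x)=0$. For $j<K$, they then agree in block $j+1$ by \eqref{eq:switch}. Induction proves the claim.

\paragraph{Step 3: Approximate Fixed Points Decrease Slowly.}
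Let $v$ be register $k$ of a point of $Y_k$, and put $v_0=a_k/\lambda$. Then $\sum_{i=1}^n(v_i-\lambda v_{i-1})^2\le\eps^2$. By Cauchy--Schwarz, whenever $0\le i<j\le n$ and $v_i\ge0$,
\begin{equation}\label{eq:slow}
v_j\ge\lambda^{j-i}v_i-\eps\sqrt{j-i}\ge\tfrac{31}{32}v_i-\eps\sqrt{j-i}.
\end{equation}
If $m_0>N$, then $\eps\sqrt{N+1}\le a_0/\sqrt2$. Taking $k=i=0$ and $j=N+1$ gives $v_{N+1}>0$, contrary to the definition of $Y_0$. Thus
\begin{equation}\label{eq:empty}
Y_K=\emptyset\quad\text{if }m_0>N.
\end{equation}
In Steps 4 and 5 we assume $m_0\le N$.

\paragraph{Step 4: An Empty Block Develops a Sharp Front.}
We prove the following claim.
\begin{quote}
\emph{Claim A. For $0\le k\le K$, $P\in\cP$ and $y\in Y_k$, block $k$ of $G_P(0)$ is at distance at least $\rho_k$ from block $k$ of $y$.}
\end{quote}
Write $a=a_k$ and $m=m_k$. Let $B$ have law $P$ and mean $A$. Let $v$ and $f$ be register $k$ of $y$ and of $G_P(0)$, respectively. Then
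\[
f_i=a\lambda^{i-1}\Pr(B\ge i).
\]

\emph{Case 1: $A\ge4N$.} By \eqref{eq:var} and Chebyshev's inequality, $\Pr(B<2N)\le4w/A\le1/4$. For $N<i\le2N$ we therefore have $f_i\ge a/2$, while $v_i=0$. So $\|f-v\|\ge a\sqrt N/2$. This bound equals $\rho_0$ when $k=0$. When $k\ge1$ it equals $4\eps\sqrt{mN}\ge\rho_k$.

In the remaining cases $A<4N$, so $\Var B\le4\sigma^2\le2^{-42}m^2$.

\emph{Case 2: $A<4N$ and $k=0$.} The $z$-coordinate of $G_P(0)$ is $\frac14-\frac14\E(\lambda e^{\mathrm i\omega})^B$. Since $\omega\le2/m$,
\[
|\E(\lambda e^{\mathrm i\omega})^B|
\ge\E\cos(\omega(B-A))-\E(1-\lambda^B)
\ge1-\tfrac12\omega^2\Var B-\tfrac1{64}\ge\tfrac12 .
\]
That coordinate is therefore at distance at least $1/8$ from $1/4$. On the other hand, $|1-\lambda e^{\mathrm i\omega}|\ge\sin\omega=16\eps$, so the $z$-coordinate of $y$ is within $1/16$ of $1/4$. The two coordinates differ by at least $1/16=\rho_0$.

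\emph{Case 3: $A<4N$ and $k\ge1$.} Chebyshev's inequality gives
\[
f_i\ge7a/8\quad(1\le i\le A-m),\qquad f_j\le a/8\quad(A+m\le j\le n).
\]
Suppose that $\|f-v\|<\rho_k=(a/8)\sqrt m$. Then every set of at least $m$ cells contains one in which $f$ and $v$ differ by less than $a/8$. The interval $[A+m,A+3m]$ lies in $[1,n]$, so it contains an index $j$ with $v_j\le a/4$. If $A\ge3m$, then $(A-3m,A-m]$ likewise contains an index $i$ with $v_i\ge3a/4$. If $A<3m$, take $i=0$, where $v_0\ge a$. In both situations $0<j-i\le6m$, and \eqref{eq:slow} gives
\[
\frac a4\ge v_j\ge\Bigl(\frac{31}{32}\cdot\frac34-\frac{\sqrt6}8\Bigr)a>0.4\,a .
\]
This contradiction proves Claim A.

\paragraph{Step 5: Runs of $F$ without Restarts.}
We now transfer Claim A to the nonlinear map.
\begin{quote}
\emph{Claim B. Suppose that block $k$ of $x_0$ vanishes, and that $x_l=F_{\pi_l}(x_{l-1})$ for $1\le l\le J$, with admissible laws $\pi_l$. Then $\psi_k(x_J)\ge\rho_k$.}
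\end{quote}
Suppose that $\psi_k(x_J)<\rho_k$. The run evaluates $F$ only at the points
\[
F^i(x_{l-1}),\qquad 1\le l\le J,\quad0\le i<\max\{w,1\}.
\]
We show by induction on $j\le k$ that $F$ and $G$ agree in blocks $0,\dots,j$ at all these points. This is true for $j=0$.

Assume it for some $j<k$. In blocks $0,\dots,j$, the point $F^i(x_{l-1})$ then equals $G^i(x_{l-1})$, and $x_J$ equals $G_{\pi_l*\dots*\pi_J}(x_{l-1})$. Since $\psi_j$ depends only on these blocks, \eqref{eq:backward} gives
\[
\psi_j(F^i(x_{l-1}))\le\psi_j(x_J)+w\eps\le\psi_k(x_J)+w\eps<2\rho_k\le\tfrac12\rho_j .
\]
By \eqref{eq:switch}, $h_{j+1}=a_{j+1}$ at all these points. This completes the induction.

Consequently, for every $P\in\cP$, block $k$ of $G_P(x_J)$ equals block $k$ of $G_{P*\pi_1*\dots*\pi_J}(0)$. Claim A now gives $\psi_k(x_J)\ge\rho_k$, a contradiction. This proves Claim B.

\paragraph{Step 6: Hiding the Coordinates.}
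Set
\[
R=768N,\qquad\beta=\frac{\eps}{4(N+2)},\qquad\tau=\beta/\sqrt p .
\]
Let $\Theta:X\to X$ apply $b\mapsto\operatorname{sign}(b)(|b|-\tau)_+$ to each real coordinate. It is nonexpansive, and $\|\Theta(x)-x\|\le\beta$. Let $U$ be a uniformly random $d\times p$ matrix with orthonormal columns $U_\iota$. Define
\[
\cS=\{s:\|s\|\le R\},\qquad\T(s)=U\,F(\Theta(U^\top s)).
\]
The Lipschitz constant of $\T$ is at most $\sqrt{\gamma_0}\le1-1/R$. Hence \eqref{eq:contract} holds with $\gamma=\gamma_0$, and $\T(\cS)\subseteq\cS$ by \eqref{eq:size}. Since $\|\T(Ux^*)-Ux^*\|\le\beta$, the fixed point of $\T$ satisfies $\|s^*\|\le\frac12+R\beta\le1$. Thus $D_0\le1/2$.

\paragraph{Step 7: Each Restart Exposes at Most One Register.}
Let $e_t$ be the number of restart times among the first $t$ steps, so $e_0=0$. Put $I_0=\emptyset$. Let $I_{t+1}$ consist of the two coordinates of $z$, together with cells $1,\dots,t+1$ of registers $0,\dots,\min\{e_t,K\}$. Call time $t$ \emph{good} if every state $s$ at that time satisfies
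\[
|\langle U_\iota,s\rangle|\le\tau\qquad\text{for all }\iota\notin I_t .
\]
Suppose that times $0,\dots,t$ are good, and let $s$ be a state at time $t$. Let $s_{t_0}$ be the state from which its sequence was last started or restarted. The vector $\Theta(U^\top s_{t_0})$ is supported on $I_{t_0}$. Its blocks $k\ge e_t$ therefore vanish, because either $t_0=0$ or $e_{t_0-1}<e_{t_0}\le e_t$.

Starting from this vector, repeat the steps that led from $s_{t_0}$ to $s$, with the same weights and with $F$ in place of $\T$. Call the result $\tilde x$. It arises from a composition of maps $F_\pi$ with admissible $\pi$, and its cells beyond index $t$ vanish. The initial discrepancy between the two runs is at most $\beta$, and each step adds at most $\beta$ to the largest discrepancy so far. Therefore
\begin{equation}\label{eq:shadow}
\|U^\top s-\tilde x\|\le(N+1)\beta\le\eps/4,\qquad
\|\Theta(U^\top s)-\tilde x\|\le(N+2)\beta=\eps/4 .
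\end{equation}
For $e_t\le k<K$, Claim B gives
\[
\psi_k(\Theta(U^\top s))\ge\rho_k-\eps/4\ge\tfrac34\rho_k,
\]
so $h_{k+1}(\Theta(U^\top s))=0$. Since $\Theta(U^\top s)$ is supported on $I_t$, its image under $F$ is supported on $I_{t+1}$. Writing $\Pi_t$ for the coordinate projection onto $I_t$, we obtain
\begin{equation}\label{eq:simulate}
\T(s)=U\,\Pi_{t+1}F\bigl(\Theta(\Pi_tU^\top s)\bigr).
\end{equation}

\paragraph{Step 8: All Times Are Good with High Probability.}
Consider a simulated run in which each query at time $t$ is answered by the right side of \eqref{eq:simulate}. These answers lie in $\cS$. If the method is undefined on a simulated history, let it take Picard steps.

In the simulation, the states at time $t$ and the set $I_{t+1}$ are determined by the method's random seed and the columns indexed by $I_t$. Conditionally on these, each other column is uniform on the unit sphere of their orthogonal complement, whose dimension is at least $d-p$. A uniform unit vector $v$ in $\R^l$ satisfies $\Pr(|v_1|>b)\le2e^{-lb^2/2}$ \citep[Lemma~2.2]{ball1997}. Hence the probability that some time in the simulation is not good is at most
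\[
2pW(N+1)\exp\Bigl(-\frac{(d-p)\tau^2}{2R^2}\Bigr).
\]
We have $p=O(N\log N)$ and $\eps\ge2^{-26}/N$, so $R^2/\tau^2=O(N^7\log N)$. For a sufficiently large absolute constant $C_0$, the probability is at most $0.01$. When all simulated times are good, Step~7 and induction on $t$ show that the real and simulated runs coincide.

\paragraph{Step 9: Bounding the Residual.}
Assume that all times are good. Let $s$ be any state, and let $\tilde x$ be the point constructed from it in Step~7. We have $\tilde x\notin Y_K$. For $m_0>N$ this follows from \eqref{eq:empty}. For $m_0\le N$ we have $K=r\ge e_t$, so Claim B gives $\psi_K(\tilde x)>0$.

By \eqref{eq:inY}, it follows that $\|F(\tilde x)-\tilde x\|>\eps$. Together with \eqref{eq:shadow}, this gives
\[
\|\T(s)-s\|\ge\|F(\Theta(U^\top s))-U^\top s\|>\eps/2 .
\]
Since $D_0\le1/2$, we conclude that $\Res(s)>\eps^2D_0/4=2^{-54}\Rate(N,w,r)D_0$.

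\paragraph{Step 10: General Potentials.}
Let $\Lambda(x)=\bar s+\delta\,(\nabla^2\phi(\bar s))^{-1/2}x$ and $\zeta=1/(2000N)$. By continuity of the Hessian, we can choose $\delta>0$ so that
\[
1-\zeta\le\frac{D_\phi(\Lambda(x),\Lambda(x'))}{\delta^2\|x-x'\|^2/2}\le1+\zeta
\]
for all distinct $x,x'$ in the ball of radius $R$. On the image of that ball, $\Lambda\circ\T\circ\Lambda^{-1}$ satisfies \eqref{eq:contract} with $\gamma=\gamma_0(1+\zeta)/(1-\zeta)<1$. Affine changes of variables preserve all three kinds of step. The ratio $\Res(s)/D_0$ changes by a factor of at most $(1+\zeta)/(1-\zeta)<2$. The theorem follows.
\end{proof}

\subsection{Implications}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following optimal orders of $\Res/D_0$, for any fixed bound on $Q$.
\[
\begin{array}{l|cccc}
&r=0&r=1&r=2&r=3\\\hline
\text{Picard steps }(w=0)&1&N^{-1}&N^{-3/2}&N^{-7/4}\\
\text{arbitrary }\alpha_t\in[0,1]\ (w=1)&N^{-1}&N^{-3/2}&N^{-7/4}&N^{-15/8}
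\end{array}
\]

\begin{itemize}[leftmargin=2em]
\item \textbf{Step sizes are worth one restart.} The second row is the first row shifted by one column. This quantifies the possible gain from other step-size schedules, a question raised in Section~5.3 of \citet{feinashley2025}.
\item \textbf{Post-processing cannot accelerate.} No extrapolation formula applied to completed Picard trajectories guarantees better than order $1/N$, even if it is nonlinear and randomized.
\item \textbf{Higher-order averaging saves few restarts.} For $w\ge1$, a guarantee of $O(1/N^2)$ forces $r\ge\log_2\log_2(N/w)-O(1)$. Unlimited averaging of order $N^{0.99}$ still leaves $\log_2\log_2N-O(1)$ restarts to be made.
\end{itemize}

\section{Extensions}

\subsection{Unbounded State Spaces}

For deterministic methods and the Euclidean potential, Theorem~\ref{thm:lower} holds with $\cS=\R^d$ as soon as $d\ge p+W(N+1)$. In the simulation of Step~8, choose each column when its index first enters $I_{t+1}$, orthogonal to all earlier columns and to all states up to time $t$. Choose the unused columns in the same way at the end. Every time is then good, and Steps 7 and 9 do not use boundedness of the states.

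\subsection{Proximal Point Methods}

In the Euclidean instance, $\T'=(\mathrm{Id}+\T)/2$ is firmly nonexpansive on $\R^d$, so it is the resolvent of a maximal monotone operator. A relaxed step $s+\alpha(\T'(s)-s)$ with $\alpha\in[0,2]$ is an averaging step of order one for $\T$. The residual of $\T'$ is one quarter of that of $\T$. The lower bound $\Omega(N^{-2+2^{-r}})$ therefore also applies to the relaxed proximal point method with $r$ restarts in $\cS$.

\section{Discussion}

\subsection{Related Work and Scope}

\paragraph{Comparison with Earlier Bounds.}
Without restarts, the case $w=1$ is the Krasnosel'ski\u{\i}--Mann iteration. Its squared residual rate $1/N$ and the sharpness of that rate are well understood \citep{baillon1996,cominetti2014,contreras2023}. With unrestricted steps, the iteration of \citet{halpern1967} attains $O(1/N^2)$ \citep{sabach2017,lieder2021}. \citet{park2022} prove an exactly matching Euclidean lower bound, and \citet{yoon2025} characterize the optimal fixed-step methods. Recent lower bounds treat derivative oracles \citep{jang2026} and high accuracy in $\ell_p$ norms \citep{diakonikolas2026}.

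These oracle bounds count evaluations and do not distinguish restarts from other steps. To our knowledge, the intermediate exponents and the $\log\log N$ threshold are new. Affine instances cannot establish them. For an affine Euclidean contraction, the average $z$ of $s,\dots,\T^{N-1}(s)$ satisfies $\T(z)-z=(\T^N(s)-s)/N$, so one restart already gives $O(1/N^2)$.

\paragraph{Origins of the Techniques.}
Chains of hidden coordinates go back to \citet{nemirovsky1983}. Their use against parallel and randomized methods, including the flat region near zero in Step~6, follows \citet{nemirovski1994} and \citet{woodworth2016}. Sums of independent variables appear in the analysis of averaged iterations by \citet{cominetti2014}. The new ingredient in our lower bound is the sequence of registers and sensors, which ties the discovery of coordinates to restarts.

Inequality~\eqref{eq:ergodic} below is a Bregman form of the observation that a nonexpansive map is nearly affine where it nearly preserves distances. This observation underlies the nonlinear ergodic theorem \citep{baillon1975,bruck1979}; see \citet{bauschke2026} for recent limitations of Ces\`aro means. Restarting at averages is used for linear programming under a sharpness assumption by \citet{applegate2023}. Doubly exponential schedules and $\log\log$ thresholds also occur in batched bandits \citep{perchet2016,gao2019}.

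\paragraph{Role of the Assumptions.}
The lower bound concerns guarantees that are independent of the dimension and of $\gamma$. Its Euclidean instance has $1-\gamma$ of order $1/N$. Averaging weights must be nonnegative and must refer to a single Picard segment. Momentum and anchoring steps generally count as restarts.

\section{Sufficiency of Restarts: A Matching Method}\label{sec:upper}

Put $\nu=0$ if $w=0$, and $\nu=\log_2\bigl(\log N/\log(N/w)\bigr)$ otherwise. In particular, $\nu=0$ for $w=1$, and $\nu\le1$ for $w\le\sqrt N$.

\subsection{Restarted Averaging Theorem}

\begin{theorem}[Optimal Use of Restarts]\label{thm:upper}
There is a randomized $(N,w,r)$-method of width one, started at $\bar s$ and otherwise depending only on $N,w,r$, with the following property. For every $\mu$-strongly convex, $L$-smooth $\phi$, and every $\T$ that has a fixed point and satisfies \eqref{eq:contract} with $\gamma\le1$,
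\[
\E\,\Res(s_N)\le2^{43}\,Q^{\,r+\nu+7}\,\Rate(N,w,r)\,D_0 .
\]
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Define the speed of a point $x$ at an integer scale $m\ge1$ by
\[
\Delta_m(x)=\frac1m\max_{0\le j\le m}\|\T^j(x)-x\|.
\]
Every point of the orbit of $\bar s$ is within $\sqrt{2D_0/\mu}$ of $s^*$. Hence
\begin{equation}\label{eq:ends}
\Delta_m(\bar s)^2\le\frac{8D_0}{\mu m^2},\qquad\Res(x)\le\frac L2\Delta_1(x)^2 .
\end{equation}
We reduce the scale to $1$ while controlling the speed. Each procedure below uses fresh randomness, and its estimate is conditional on its starting point $x$. In Parts 1 and 3, write $x_j=\T^j(x)$ and $v=\Delta_m(x)$.

\paragraph{Part 1: One Window Average.}
Let $m\ge2$, $1\le m'\le m$ and $0<\delta\le1$. Define
\[
z_t=\frac1m\sum_{i=0}^{m-1}x_{t+i},\qquad V_t=\frac1m\sum_{i=0}^{m-1}D_\phi(x_{t+i},z_t).
\]
By \eqref{eq:variance} and \eqref{eq:contract},
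\begin{equation}\label{eq:ergodic}
V_{t+j}+D_\phi(z_{t+j},\T^j(z_t))=\frac1m\sum_{i=0}^{m-1}D_\phi(x_{t+j+i},\T^j(z_t))\le V_t .
\end{equation}
In particular, $V_t$ is nonincreasing. Identity \eqref{eq:variance} with $y=x$ gives $V_0\le Lm^2v^2/2$. Also, $\|z_{t+1}-z_t\|=\|x_{t+m}-x_t\|/m\le\sqrt Q\,v$. Combining this with \eqref{eq:ergodic} for $j\le m'$ gives
\[
\Delta_{m'}(z_t)\le\sqrt Q\,v+\frac1{m'}\sqrt{\frac2\mu(V_t-V_{t+m'})}.
\]
Put $M=\lceil m^2/(\delta m')^2\rceil$, and draw $t$ uniformly from $\{0,m',\dots,(M-1)m'\}$. The differences telescope, so $\E(V_t-V_{t+m'})\le V_0/M$. Minkowski's inequality yields
\begin{equation}\label{eq:one}
\E\,\Delta_{m'}(z_t)^2\le(1+\delta)^2Q\,\Delta_m(x)^2 .
\end{equation}
Reaching $z_t$ takes at most $(M-1)m'+m\le2m^2/(\delta^2m')$ steps. All but the last are Picard steps. The last is a restart, or an allowed averaging step when $m\le w$.

\paragraph{Part 2: A Sequence of Shrinking Windows.}
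For $0<u\le1$, put
\[
b_k(u)=2^{-3k-11}Nu^{2^k},\qquad\ell_k=\lceil b_k(u)\rceil .
\]
In round $k\ge1$, apply Part~1 with $m=\ell_{k-1}$, $m'=\ell_k$ and $\delta=2^{-k}$. Skip the round if $\ell_{k-1}=1$. Otherwise $\ell_{k-1}\le2b_{k-1}(u)$, so the round takes at most
\[
8\cdot4^k\,b_{k-1}(u)^2/b_k(u)=2^{-k-2}N
\]
steps. Any number of rounds therefore takes at most $N/4$ steps. Since $\prod_{k\ge1}(1+2^{-k})<3$, the point $x'$ reached after $k$ rounds satisfies
\begin{equation}\label{eq:cascade}
\E\,\Delta_{\ell_k}(x')^2\le9Q^k\Delta_{\ell_0}(x)^2 .
\end{equation}

\paragraph{Part 3: Reducing the Scale without a Restart.}
Let $m>w\ge1$. We construct a point $x'$, using at most $4m^2/w$ steps and no restart, such that
\begin{equation}\label{eq:free}
\E\,\Delta_{\lceil w/2\rceil}(x')^2\le2^{12}Q^4\Delta_m(x)^2 .
\end{equation}
Set $y_0=x$ and
\[
y_{k+1}=\frac1{w+1}\sum_{i=0}^w\T^i(y_k),\qquad
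J_k=\frac1{w+1}\sum_{i=0}^wD_\phi(\T^i(y_k),y_{k+1}).
\]
Write $H_k(j)=D_\phi(y_k,x_j)$. Let $\xi$ be uniform on $\{0,\dots,w\}$, so that $\E\xi=w/2$ and $\Var\xi\le w^2/4$. By \eqref{eq:variance} and \eqref{eq:contract},
\begin{equation}\label{eq:heat}
H_{k+1}(j)+J_k\le\E H_k(j-\xi)\qquad(j\ge w).
\end{equation}
We claim that, for all $k,j\ge0$,
\begin{equation}\label{eq:barrier}
H_k(j)\le\Gamma_k(j):=26LQ^2v^2\bigl[(j-kw/2)^2+kw^2/4+m^2\bigr].
\end{equation}

Splitting the orbit into pieces of length at most $m$ gives $\|x_i-x_j\|\le\sqrt Q\,v(|i-j|+m)$. This proves \eqref{eq:barrier} for $k=0$.

Next let $k\ge1$ and $j<w$. Iterating \eqref{eq:heat} gives $H_k(kw)\le\max_{i\le kw}H_0(i)$, so $\|y_k-x_{kw}\|\le Qv(kw+m)$. By the triangle inequality,
\[
H_k(j)\le2LQ^2v^2(kw+m)^2 .
\]
Moreover,
\[
(kw+m)^2\le(2|j-kw/2|+3m)^2\le13\bigl[(j-kw/2)^2+m^2\bigr],
\]
so \eqref{eq:barrier} holds in this case too. For $j\ge w$, it follows by induction on $k$ from \eqref{eq:heat} and $\E\Gamma_k(j-\xi)\le\Gamma_{k+1}(j)$.

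Now put $M=\lceil m^2/w^2\rceil$, and apply \eqref{eq:heat} $M$ times, starting from $H_{2M}(Mw)\ge0$. The argument is at least $w$ before each application. With independent copies $\xi_i$ of $\xi$, we obtain
\[
\sum_{k=M}^{2M-1}J_k\le\E\,\Gamma_M(Mw-\xi_1-\dots-\xi_M)\le39LQ^2v^2Mw^2 .
\]
Draw $k$ uniformly from $\{M,\dots,2M-1\}$, and let $x'=\T^w(y_k)$. Reaching $x'$ takes at most $2Mw\le4m^2/w$ steps. For $1\le j\le\lceil w/2\rceil$ and $0\le i\le w-j$,
\[
\|\T^j(x')-x'\|^2\le2Q\bigl(\|\T^{i+j}(y_k)-y_{k+1}\|^2+\|\T^i(y_k)-y_{k+1}\|^2\bigr).
\]
There are at least $(w+1)/2$ such indices $i$. Averaging over them gives $\|\T^j(x')-x'\|^2\le16QJ_k/\mu$. Thus $\Delta_{\lceil w/2\rceil}(x')^2\le64QJ_k/(\mu w^2)$. Since $64\cdot39<2^{12}$, this proves \eqref{eq:free}.

\paragraph{Conclusion.}
Start at $\bar s$ and proceed in three phases.
\begin{enumerate}[leftmargin=2em]
\item Run $r$ rounds of Part~2 with $u=q$. This uses at most $r$ restarts and reaches the scale $m=\lceil b_r(q)\rceil$, where $b_r(q)\le2^{-11}\sigma$. If $w=0$, then $m=1$ and we omit the other phases.
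\item If $m>w$, run Part~3 and put $m'=\lceil w/2\rceil$. Here $m\le2b_r(q)$, so this takes at most $2^{-18}N$ steps. If $m\le w$, do nothing and put $m'=m$. In both cases $m'\le\min\{m,w\}$.
\item Define $u$ by $b_0(u)=\min\{m',b_r(q)\}$. Then $\lceil b_0(u)\rceil=m'$ and $u\le\sqrt{w/N}$. Run $k=\lceil1+\nu\rceil$ rounds of Part~2. All windows have length at most $w$, so no restart is needed. The final scale is $1$, because $Nu^{2^k}\le1$.
\end{enumerate}
The phases take fewer than $N$ steps in total. Fill the remaining time with Picard steps, which do not increase $\Res$. The initial scale is at least $2^{-11}qN$, so \eqref{eq:ends}, \eqref{eq:cascade} and \eqref{eq:free} give
\[
\E\,\Res(s_N)\le\frac L2\cdot9Q^{\nu+2}\cdot2^{12}Q^4\cdot9Q^r\cdot\frac{2^{25}D_0}{\mu(qN)^2}
\le2^{43}Q^{\,r+\nu+7}\Rate(N,w,r)D_0 .\qedhere
\]
\end{proof}

\subsection{Discussion}

Both proofs follow the same recursion. Up to constants, one restart reduces the scale from $m$ to $m^2/N$, and the hard operator responds by switching on a register of that scale. Averaging alone can finish the job once the scale reaches $\sigma$.

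For $Q=1$, the two theorems match up to absolute constants for all $N,w,r$. For fixed $Q>1$, they match up to constants when $r$ is fixed and $w\le N^{1-c}$ for a fixed $c>0$. In the remaining range they match up to a power of $\log N$, since the method may use only $\min\{r,\lceil\log_2\log_2N\rceil\}$ restarts. We have not optimized the constants or the dependence on $Q$.

\section{Conclusion}

Operator averaging alone does not produce the accelerated residual rate, and no fixed number of corrections makes it do so. Each restart halves the gap between the optimal exponent and $2$. This holds for Bregman contractions as well as Euclidean ones, and parallel trajectories cannot replace a missing restart. It remains open how the trade-off changes in low dimension or under an error bound that relates the residual to the distance from the fixed point.

\end{document}
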